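# A Bias Inside RMSNorm: Width Bounds for Grafted Circuits That Read Their Host

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit grafted into a pretrained language model sees its wires multiplied by an unknown RMSNorm factor. Mellin-GLU quadrature (Sah, 2026) cancels this factor using a number of bias-free SwiGLU neurons that grows with both the accuracy and the range of the factor. We study how far this cost falls when the neurons may read the host's $d$ coordinates while writing only to their own $K$ wires. We work in exact real arithmetic, and weights may depend on an upper bound for the state norm.

1. On a compact, full-dimensional set of states with a margin, one layer computes a step gate to arbitrary accuracy if and only if it has at least $d+K$ neurons.
2. With bounded wires and fewer than $d$ neurons per layer, no deterministic graft of fixed size achieves any cancellation over arbitrarily large ranges.
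3. Random weights remove this obstruction. With $L$ layers of $2\le N_\ell\le d/2$ neurons, the optimal root-mean-square error over arbitrarily large ranges is $\Theta_L(\prod_\ell N_\ell^{-1/2})$. With unrestricted depth, error $\epsilon$ at constant failure probability needs $\Omega(\log\frac1\epsilon)$ neurons, and $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ suffice for every range and every $d$.

All lower bounds allow arbitrary real weights.

## 1 Introduction

Compiling a program into a pretrained Transformer requires gates that survive normalization. RMSNorm (Zhang & Sennrich, 2019) divides every wire by a norm that the host model controls, and SwiGLU layers (Shazeer, 2020) have no bias to serve as a fixed unit. Sah (2026) cancels the unknown factor with a log-spaced ladder of gates. That paper also proves that a one-layer step gate needs a product of weight norms quadratic in the range, and it builds its step gates in two layers.

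Both results treat the neurons' whole input as a fixed vector times an unknown scalar. This describes neurons that read only the grafted wires, which we call *blind*. However, the norm-drift bound that protects the host (Sah, 2026, Thm. 3.4) does not require blindness. We ask what a graft gains by reading the host.

**Table 1.** Neurons needed for error $\epsilon$ when the host norm is at most $M$. "Copy" means writing a real payload without the unknown factor.

| Method | Task | Neurons | Guarantee |
|---|---|---|---|
| Mellin ladder (Sah, 2026) | copy; two-layer step | $O(\log\frac1\epsilon\log\frac M\epsilon)$ | every host state |
| Fitted probe (Marosi, 2026) | one-layer step | $2$ | where the probe is accurate |
| Theorem 3.1 | one-layer step | exactly $d+K$ as $\epsilon\to0$ | every host state |
| Theorem 3.2(2) | copy, $L$ layers of width $\le d/2$ | $\Theta_L(\epsilon^{-2/L})$ as $M\to\infty$ | mean square over weights |
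| Theorem 3.2(3) | copy, any depth | $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ | probability $0.99$ per input |

**Scope and Contributions.** We consider SwiGLU sublayers acting at one token position.

1. **An exact width threshold (Theorem 3.1).** At $d+K$ neurons, the cost of a step gate stops depending on range and accuracy. Below $d$ neurons, reading the host gives no worst-case advantage.
2. **Range-free cancellation (Theorem 3.2).** Random host projections make the neuron count independent of both the range and $d$. Our bounds match up to constants at each fixed depth, and up to a $\log\log\frac1\epsilon$ factor at unrestricted depth.

## 2 Related Work

**Compiled Circuits in Pretrained Models.** Sah (2026) introduced the width-extension model used here. The construction closest to ours is that of Marosi (2026), who subtracts two shifted SiLU neurons to obtain a step of height $b^2$. There $b\approx1$ is a linear probe of the host, fitted on calibration data. A fitted constant also appears in *Transferless Transfer Learning* (2027). We use the same two-neuron difference, but replace the probe by an orthonormal basis or a random vector. This gives guarantees with no assumption on the distribution of host states.

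**Sketching and Successive Approximation.** Estimating a squared norm by squared random sign projections is the sketch of Alon, Matias and Szegedy (1999). Correcting a residual with imperfect comparators is standard in analog-to-digital conversion (Daubechies et al., 2006).

**Networks with Unbounded Weights.** Fixed-size networks do not form closed sets (Gori et al., 1998; Petersen et al., 2021). Ruling out an exact representation therefore does not rule out arbitrarily small error. We control the limits with a doubling inequality of Fefferman and Narasimhan (1995). We also use the fact that the even part of a bias-free SwiGLU layer is quadratic, which Shi and Fu (2026) exploit for weight extraction.

## 3 Problem Setup and Main Results

**Grafting Setup.** A state is $w=(h,z)\in\mathbb R^d\times\mathbb R^K$, with $d\ge2$ and $D=d+K$. The first grafted wire $r$ holds a constant $r_0>0$. RMSNorm has nonzero gains and stabilizer $\varepsilon\ge0$.

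Replace $r_0$ by $\bar r=\sqrt{r_0^2+D\varepsilon}$ to obtain a vector $\bar w$ with $\|\bar w\|^2=\|w\|^2+D\varepsilon$. The RMSNorm output is then a fixed invertible diagonal map applied to $\bar w/\|\bar w\|$. We absorb this map into the weights and measure all coordinates in units of $\bar r$. So, without loss of generality, $r=1$ and a layer receives
$$u=u(w)=w/\|w\|.$$
The map $w\mapsto u$ is a diffeomorphism from $\{r=1\}$ onto an open hemisphere. Interiors of sets of states are taken in $\{r=1\}$.

A *bank* of $N$ neurons is a map
$$F(u)=\sum_{k=1}^N c_k\operatorname{SiLU}(g_k\cdot u)\,(v_k\cdot u),\qquad \operatorname{SiLU}(s)=s\,\sigma(s),\quad \sigma(s)=\frac1{1+e^{-s}}.$$
Its output is added to grafted wires other than $r$. The bank is *blind* if the host parts of all $g_k$ and $v_k$ vanish.

**Geometric Intuition.** The quadratic form $\|u\|^2$ equals $1$ at every scale. A bank can switch this form on and off, so it acts as a bias. The form has rank $D$, and each neuron supplies at most one positive eigenvalue. A smaller bank must either miss a direction or estimate the form by sampling.

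**Theorem 3.1 (Width Threshold for One-Layer Gates).** Let $\mathcal W$ be a compact set of states. Let $\tau$ be a unit-norm linear form in the grafted wires that does not vanish on $\mathcal W$, and suppose $\mathcal W\cap\{\tau>0\}$ has nonempty interior. Put
$$E_N=\inf_F\ \sup_{w\in\mathcal W}\big|F(u(w))-\mathbf 1[\tau(w)>0]\big|,$$
where the infimum is over scalar banks of $N$ neurons with arbitrary real weights.

1. **(Construction).** $E_D=0$. If $\|w\|\le R$ and $|\tau(w)|\ge\mu$ on $\mathcal W$, then $D$ neurons attain error $\epsilon\in(0,1)$ with
$$\|W_{\rm down}\|_2\|W_{\rm gate}\|_2\|W_{\rm up}\|_2=O\big(D^{3/2}(R/\mu)\log(D/\epsilon)\big).$$
2. **(Matching lower bound).** $E_N>0$ for $N<D$. Over blind banks, the infimum is positive for every $N$.
3. **(No benefit below $d$).** If $N<d$ and $\mathcal W$ is invariant under orthogonal maps of $h$, then $E_N$ equals the infimum over blind banks.
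4. **(Several gates).** Let $\tau_1,\dots,\tau_m$ be such forms. Suppose that, for each $j$, the states of $\mathcal W$ at which only $\tau_j$ is positive have nonempty interior. Then the least width at which one bank computes all $m$ gates to arbitrary accuracy lies in $[mD/2,\,mD]$.

The norm product in Part 1 is linear in $R$. The quadratic lower bound of Sah (2026, Thm. 3.2(1)) therefore does not extend from blind banks to general ones.

**Range-Free Cancellation.** An $L$-layer graft has banks $F_1,\dots,F_L$ of sizes $N_1,\dots,N_L$. Its wires are $r=1$, a payload $x\in[-1,1]$, an output $y$, and any number of scratch wires. The output and scratch wires start at $0$. Given host states $h_1,\dots,h_L$, the graft evolves by
$$z^\ell=z^{\ell-1}+F_\ell\big(u(h_\ell,z^{\ell-1})\big).$$
Its error is $|y^L-x|$. This is the task that Mellin quadrature performs.

We say that sizes $(N_1,\dots,N_L)$ achieve a guarantee *range-free* if there is a constant $B$ with the following property. For every $M$, some graft of these sizes meets the guarantee and always keeps $\|z^\ell\|\le B$, for every $x$ and every host trajectory with $\|h_\ell\|\le M$. The weights may depend on $M$, but $B$ may not. This excludes fixing the norm by swamping the host with a huge wire.

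Let $\mathcal E_{\rm det}$ be the infimum of the errors achievable range-free. Let $\mathcal E_{\rm rms}$ be the same infimum for random weights, with the root mean square taken over the weights for each fixed payload and trajectory. Define
$$\nu_d(N)=\frac{2(d-N)}{d(N+2)}.$$

**Theorem 3.2 (Range-Free Scale Cancellation).**

1. **(Deterministic weights).** If every $N_\ell<d$, then $\mathcal E_{\rm det}=1$, the error of doing nothing. If every $N_\ell\ge2(d+3)$, then $\mathcal E_{\rm det}\le2^{-L}$.
2. **(Random weights, fixed depth).** If $2\le N_\ell<d$ for all $\ell$, then
$$\prod_{\ell=1}^L\nu_d(N_\ell)\ \le\ \mathcal E_{\rm rms}^2\ \le\ C_L\prod_{\ell=1}^L\frac1{N_\ell},$$
where $C_L$ depends only on $L$. In particular, $\mathcal E_{\rm rms}=\Theta_L(\prod_\ell N_\ell^{-1/2})$ when every $N_\ell\le d/2$. For $L=1$ and payloads restricted to $\{0,1\}$,
$$\nu_d(N_1)\le\mathcal E_{\rm rms}^2\le\nu_{d+1}(N_1).$$
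3. **(Random weights, any depth).** Let $\epsilon,\delta\in(0,\frac12)$. Error at most $\epsilon$ with probability at least $1-\delta$ is achieved range-free by $L=\lceil\log_2(1/\epsilon)\rceil$ banks of $O(\log(2L/\delta))$ neurons each. Any sizes that achieve it satisfy
$$\sum_\ell N_\ell\ge\log_3\frac{1-\delta}{\epsilon}.$$
Blind grafts do not achieve it range-free at any size.

The upper bounds use three wires. They remain valid if $h_\ell$ depends on the weights of earlier banks, as it does in a real forward pass.

## 4 Host-Reading Primitives

**The Sphere Gate.** Choose orthonormal coordinates with $u_1=\tau(u)$, and set
$$F_\beta(u)=\operatorname{SiLU}(\beta u_1)\Big(\frac{u_1}{\beta}-\sum_{i=2}^Du_i\Big)+\sum_{i=2}^D\operatorname{SiLU}(\beta u_1+u_i)\,u_i.\tag{1}$$
This bank has $D$ neurons. When all gates are open, the terms in $\beta$ cancel and leave $\sum_iu_i^2=1$. When all are closed, the output is $0$.

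**The Two-Neuron Sampler.** For a uniformly random $\zeta\in\{\pm1\}^D$ and any linear form $\tau$, set
$$G_{\tau,\zeta}(u)=\big[\operatorname{SiLU}(\beta\tau(u)+\zeta\cdot u)-\operatorname{SiLU}(\beta\tau(u))\big](\zeta\cdot u).\tag{2}$$
For large $\beta$ this is close to $\mathbf 1[\tau>0]\,X$, where $X=(\zeta\cdot u)^2$. The mean of $X$ is exactly $1$ for every state.

**The Correction Bank.** Let $e=x-y$ be the current residual. Draw $q$ independent pairs $(\Theta_i,\zeta_i)$, with $\Theta_i$ of density $p$ and independent of $\zeta_i$. Add to $y$ the quantity
$$\frac1q\sum_{i=1}^q\frac{\operatorname{sgn}\Theta_i}{p(\Theta_i)}\,G_{\tau_i,\zeta_i}(u),\qquad \tau_i(w)=\operatorname{sgn}(\Theta_i)\,(x-y-\Theta_ir).\tag{3}$$
Sampler $i$ opens when $\Theta_i$ lies between $0$ and $e$. If $p>0$ on that interval, then (3) is an unbiased estimate of $e$ in the limit $\beta\to\infty$.

## 5 Discussion, Limitations, and Conclusion

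**(1) Practical regime.** At the range of about $250$ used by Sah (2026), a Mellin ladder of a few dozen neurons is far cheaper than (1). Our primitives also subtract activations that grow with the range, so floating-point versions need extra precision. We report no experiments.

**(2) Scope of the lower bounds.** They concern SwiGLU banks and worst-case hosts. They do not cover attention, additional normalization inside a block, or hosts with a reliable constant direction. Most are proved by compactness, and give no explicit accuracy or range at which they take effect.

**(3) Remaining gaps.** The factor $2$ in Theorem 3.1(4) and the factor $\log\log\frac1\epsilon$ in Theorem 3.2(3) remain open. So does the optimal deterministic rate for banks of at least $d$ neurons.

**Conclusion.** The neuron count for scale cancellation need not grow with the range. A deterministic graft can avoid that growth only with a bank at least as wide as the host. A randomized graft can avoid it with a count that depends only on accuracy and confidence.

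## Impact Statement

This work is theoretical. Grafts that read the host have block-triangular weights, so checkpoint audits should not assume that a graft is block-diagonal.

## Appendix A: Complete Proofs

We use two elementary bounds:
$$|\operatorname{SiLU}(s)-\max(s,0)|=\frac{|s|}{1+e^{|s|}}\le e^{-|s|/2},\qquad -\tfrac12\le\operatorname{SiLU}'(s)\le\tfrac32.\tag{4}$$
The second follows from $\operatorname{SiLU}'=\sigma+s\sigma'$ and $|s\sigma'(s)|\le|s|e^{-|s|}$.

### A.1 Limits of Banks with Unbounded Weights

**Doubling theorem** (Fefferman & Narasimhan, 1995; in this form, Brudnyi, 1999, eq. (3.9)). *Let $f_1(\cdot,p),\dots,f_J(\cdot,p)$ be holomorphic on a complex ball $B(\xi,3\varrho)$ and depend real-analytically on a parameter $p$ in an open set. For $p$ in a fixed compact subset, every $T$ in their span satisfies $\sup_{B(\xi,2\varrho)}|T|\le C\sup_{B(\xi,\varrho)}|T|$, with $C$ independent of $p$ and $T$.*

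Below, $\Omega$ is a compact real box with nonempty interior.

**Lemma A.1.** Let $f_1,\dots,f_J$ be real-analytic near $\Omega\times\{p_\infty\}$, and let $p_n\to p_\infty$. Let $T_n\not\equiv0$ be a linear combination of the $f_j(\cdot,p_n)$. Then, along a subsequence, there are reals $\alpha_n$ such that $e^{-\alpha_n}T_n$ converges uniformly on $\Omega$ to an analytic function that is nonzero almost everywhere.

*Proof.* For small $\varrho$, cover $\Omega$ by finitely many complex balls of radius $\varrho$ centered in $\Omega$, to each of which the doubling theorem applies. Let $V$ be their union and $V'$ the union of the doubled balls. Normalize so that $\sup_V|T_n|=1$. Then $T_n$ is uniformly bounded on $V'$. By Montel's theorem, a subsequence converges locally uniformly on $V'$, hence uniformly on $\overline V$. The limit is a nonzero holomorphic function on the connected set $V'$, so its real zero set is null. ∎

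Now let $u(\xi,\kappa)$ be a vector-valued real-analytic map near $\Omega\times\{0\}$, and suppose $u(\Omega,0)$ lies in no affine hyperplane. Let $\kappa_n\to0$, and write $u_n=u(\cdot,\kappa_n)$ and $u_\infty=u(\cdot,0)$. Consider
$$F_n=\sum_{k=1}^NP_{k,n}(u_n)\,\sigma(g_{k,n}\cdot u_n),$$
where the $P_{k,n}$ are arbitrary quadratic forms. Every scalar bank has this form.

After passing to a subsequence, each index $k$ is of one of two types:

- *slow*: $g_{k,n}$ converges;
- *fast*: $\|g_{k,n}\|\to\infty$ and $g_{k,n}/\|g_{k,n}\|\to\gamma_k$.

**Lemma A.2 (Freezing).** Let $U\subset\Omega$ have positive measure. Suppose that $\gamma_k\cdot u_\infty$ has a constant nonzero sign on $U$ for each fast $k$. Suppose also that no subsequence of $|F_n|$ tends to infinity on a positive-measure subset of $U$. Define $S_n$ on all of $\Omega$ by replacing each fast sigmoid in $F_n$ with its limit on $U$, which is $0$ or $1$.

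Then, along a subsequence, $S_n$ converges uniformly on $\Omega$ to an analytic function $S$, and $F_n\to S$ almost everywhere on $U$.

*Proof.* **Step 1: clear denominators.** For fast $k$, choose $\tilde g_{k,n}=\pm g_{k,n}$ so that its limiting direction $\tilde\gamma_k$ satisfies $\tilde\gamma_k\cdot u_\infty>0$ on $U$. The sigmoid differs from its frozen value by
$$\pm\frac{e^{-\tilde g_{k,n}\cdot u_n}}{1+e^{-\tilde g_{k,n}\cdot u_n}}.$$
Choose a vector $\psi$ with $\tilde\gamma_k\cdot\psi\ne0$ for all fast $k$, and split the fast indices into $I_+$ and $I_-$ by this sign. Let $\Pi_{\pm,n}=\prod_{k\in I_\pm}(1+e^{-\tilde g_{k,n}\cdot u_n})$, which tends to $1$ pointwise on $U$. Then
$$F_n=S_n+\sum_\pm\Pi_{\pm,n}^{-1}\sum_{\emptyset\ne J\subset I_\pm}Q_{J,n}(u_n)\,e^{-g_{J,n}\cdot u_n},\qquad g_{J,n}=\sum_{k\in J}\tilde g_{k,n},$$
with quadratic forms $Q_{J,n}$. For nonempty $J\subset I_\pm$ we have $g_{J,n}\cdot\psi\to\pm\infty$.

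**Step 2: group the exponents.** Pass to a subsequence along which each difference $g_{J,n}-g_{J',n}$ either converges or tends to infinity in norm. Call $J$ and $J'$ equivalent in the first case. No class contains subsets of both $I_+$ and $I_-$. Factoring one exponential out of each class gives
$$F_n=\sum_{j\ge0}\pi_{j,n}\,T_{j,n}\,e^{-b_{j,n}\cdot u_n}.$$
Here $T_{0,n}=S_n$, $b_{0,n}=0$, $\pi_{j,n}\to1$ on $U$, and $\|b_{i,n}-b_{j,n}\|\to\infty$ for $i\ne j$.

Along a subsequence, each $T_{j,n}$ is either always or never identically zero. Discard the terms of the first kind; if $S_n$ is among them, set $S=0$. Lemma A.1 applies to the rest, with $\kappa_n$, the slow gates and the convergent differences as parameters. So, pointwise on $U$,
$$F_n=\sum_je^{\ell_{j,n}(u_n)}\big(T_j+o(1)\big),\qquad \ell_{j,n}(u)=\alpha_{j,n}-b_{j,n}\cdot u,\tag{5}$$
where each $T_j$ is nonzero almost everywhere.

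**Step 3: one term dominates.** Take any sequence of affine functions $\ell_n$ whose linear parts tend to infinity in norm. After division by the norm of the full coefficient vector, a subsequence converges to a nonzero affine function $\ell$. The analytic function $\ell(u_\infty)$ is not identically zero. Hence $\ell_n(u_n)$ tends to $+\infty$ or $-\infty$ at almost every point.

Apply this to each $\ell_{j,n}$ with $j\ne0$ and to each difference $\ell_{i,n}-\ell_{j,n}$. Arrange also that $\alpha_{0,n}$ converges in $[-\infty,\infty]$. At almost every point of $U$, one term of (5) now dominates all the others. So $|F_n|\to\infty$ at almost every point where some exponent tends to $+\infty$.

By hypothesis, such points form a null set. Thus all terms with $j\ne0$ tend to $0$ almost everywhere on $U$, and $\lim\alpha_{0,n}<\infty$. Take $S=(\lim e^{\alpha_{0,n}})\,T_0$. ∎

### A.2 Proof of Theorem 3.1

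**Part 1 (Construction).** Take $\beta=(2R/\mu)\ln(5\sqrt D/\epsilon)\ge1$ in (1). On $\mathcal W$ we have $\beta|u_1|\ge\beta\mu/R>1$. So every gate argument has the sign of $\tau$, and has modulus at least $\beta\mu/R-1$.

With $\max(s,0)$ in place of SiLU, (1) equals $\mathbf 1[\tau>0]\sum_iu_i^2=\mathbf 1[\tau>0]$. The moduli of the up-projections sum to at most $3\sqrt D$. By (4), the error is at most
$$3\sqrt D\,e^{1/2}e^{-\beta\mu/(2R)}\le\epsilon.$$
Finally, $\|W_{\rm gate}\|_2\le\beta\sqrt D+1$, $\|W_{\rm up}\|_2\le\sqrt{2D}$ and $\|W_{\rm down}\|_2=\sqrt D$.

**Part 2 (Matching lower bound).** Suppose banks $F_n$ of $N$ neurons converge uniformly to a constant $a$ on a nonempty open subset $O$ of the unit sphere. Pass to a subsequence with slow and fast indices, and shrink $O$ so that each $\gamma_k\cdot u$ has a constant nonzero sign on it.

Apply Lemma A.2, with $u$ the spherical-coordinate map from a box onto the *whole* sphere and $U=u^{-1}(O)$. The analytic limit $S$ equals $a$ on $U$, hence everywhere. So $S_n\to a$ uniformly on the sphere. Average over $\pm u$ and use $\sigma(s)+\sigma(-s)=1$. This gives
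$$\sum_{k=1}^N\chi_k\,c_{k,n}\,(g_{k,n}\cdot u)(v_{k,n}\cdot u)\ \longrightarrow\ a\|u\|^2\quad\text{uniformly on the sphere}.\tag{6}$$
Here $\chi_k=\frac12$ for slow $k$, and $\chi_k\in\{0,1\}$ is the frozen value for fast $k$.

If $E_N=0$, then (6) holds with $a=1$. If $N<D$, the left side vanishes at a unit vector orthogonal to all the $v_{k,n}$. If the banks are blind, it vanishes at every host direction. Either case contradicts (6).

**Part 3 (No benefit below $d$).** Given a bank $F$ with $N<d$, choose a unit vector $\omega\in\mathbb R^d$ orthogonal to the host parts of all its gates. Let $F^0$ be the blind bank obtained by zeroing all host weights. Whenever $\|h\|=\rho$,
$$F^0(u(h,z))=\tfrac12\big[F(u(\rho\omega,z))+F(u(-\rho\omega,z))\big].$$
Indeed, the three states have equal norms and give equal gate arguments, while the host parts of the up-projections cancel. By invariance of $\mathcal W$, the error of $F^0$ is at most that of $F$.

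**Part 4 (Several gates).** Part 1 gives the upper bound. For the lower bound, take banks with $c_{k,n}\in\mathbb R^m$ whose errors tend to $0$. Apply (6) to output $i$ on an open set where only $\tau_j$ is positive. Then $a=\mathbf 1[i=j]$, and the numbers $\chi_k^{(j)}$ do not depend on $i$.

Put $\boldsymbol\chi_k=(\chi_k^{(j)})_{j\le m}$. The $mD\times mD$ matrix
$$\frac12\sum_{k=1}^N\Big[(c_{k,n}\otimes g_{k,n})(\boldsymbol\chi_k\otimes v_{k,n})^\top+(c_{k,n}\otimes v_{k,n})(\boldsymbol\chi_k\otimes g_{k,n})^\top\Big]$$
has rank at most $2N$. Its $(i,j)$ block is the symmetric matrix of the form in (6), so the whole matrix converges to the identity. Hence $2N\ge mD$. ∎

### A.3 One Bank at Large Host Norm

Let $\omega$ be uniform on $S^{d-1}$. For a scalar bank $F$, write $g_k',v_k'$ for the host parts of its weights, and define
$$\mathcal V_F(\omega)=\Big\{\sum_{k=1}^N a_kc_k(g_k'\cdot\omega)(v_k'\cdot\omega)\ :\ a_k\in\{0,\ 1,\ \sigma(g_k'\cdot\omega)\}\Big\}.$$
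This set has at most $3^N$ elements and does not depend on the grafted wires. It equals $\{0\}$ if $F$ is blind.

**Lemma A.3.** Let $F_n$ be scalar banks of $N$ neurons, let $\|z_n\|\le B$, and let $\rho_n\to\infty$. For $t\in(0,1]$, put
$$f_n(\omega,t)=F_n\big(u(\rho_n\omega/t,\ z_n)\big).$$
Suppose $f_n$ is bounded in $L^2(\{t\ge t_0\})$ for every $t_0>0$. Then, along a subsequence:

- (i) $f_n\to f$ almost everywhere, where $f$ is bounded and $f_0(\omega)=\lim_{t\to0}f(\omega,t)$ exists for almost every $\omega$;
- (ii) $\operatorname{dist}(f_0(\omega),\mathcal V_{F_n}(\omega))\to0$ for almost every $\omega$;
- (iii) $\frac12(f_0(\omega)+f_0(-\omega))=\omega^\top\Gamma\omega$ almost everywhere, where $\Gamma$ is symmetric and has at most $N$ positive eigenvalues.

*Proof.* The bank's input is a linear image of $(\omega,t)/\sqrt{1+\kappa_nt^2}$, where $\kappa_n=\|z_n\|^2/\rho_n^2\to0$. Absorb the linear map into the weights; this leaves their host parts unchanged. Parametrize $S^{d-1}\times[0,1]$ by a box. This cylinder lies in no affine hyperplane, so we are in the setting of Lemma A.2.

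Write the fast directions as $\gamma_k=(\gamma_k',\gamma_k'')\in\mathbb R^d\times\mathbb R$. Their signs divide the cylinder, up to a null set, into finitely many open cells. Fatou's lemma gives the non-divergence hypothesis on each cell. Apply Lemma A.2 to the cells in turn, and define $f$ on each as the corresponding limit $S$. Each $S$ is continuous on the closed cylinder, so $f$ is bounded.

For almost every $\omega$, we have $\gamma_k'\cdot\omega\ne0$ whenever $\gamma_k'\ne0$. For such $\omega$, the point $(\omega,t)$ stays in one cell for all small $t>0$. So $f_0(\omega)$ exists and equals $\lim_nS_n(\omega,0)$, where $S_n$ is the frozen bank of that cell. Since $S_n(\omega,0)\in\mathcal V_{F_n}(\omega)$, this proves (i) and (ii).

Now average the frozen values at $\omega$ and $-\omega$. If $k$ is slow, or fast with $\gamma'_k\neq0$, its two sigmoid factors average to $\chi_k=\frac12$. Otherwise both equal $\chi_k=\mathbf 1[\gamma_k''>0]$. The even part of $f_0$ is therefore the almost-everywhere limit of the quadratic forms
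$$\sum_k\chi_kc_{k,n}(g'_{k,n}\cdot\omega)(v'_{k,n}\cdot\omega),$$
and so their coefficients converge. Each form vanishes on a subspace of codimension at most $N$, and hence has at most $N$ positive eigenvalues. This property passes to the limit. ∎

For any such $\Gamma$ with $N<d$, the standard moments of the sphere give
$$\mathbb E(\omega^\top\Gamma\omega-1)^2=1-\frac{2\operatorname{tr}\Gamma}{d}+\frac{(\operatorname{tr}\Gamma)^2+2\operatorname{tr}\Gamma^2}{d(d+2)}\ \ge\ \nu_d(N).\tag{7}$$
To check the inequality, note that the expression is at least $1$ if $\operatorname{tr}\Gamma\le0$. Otherwise $\operatorname{tr}\Gamma^2\ge(\operatorname{tr}\Gamma)^2/N$, and we minimize over $\operatorname{tr}\Gamma$. Equality holds when $\Gamma$ is $\frac{d+2}{N+2}$ times an orthogonal projection of rank $N$.

Let $\mathcal H_n$ be the law of $h=\exp(s)\,\omega$, with $s$ uniform on $[0,n^2]$ and independent of $\omega$. Put $M_n=\exp(n^2)$.

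**Proposition A.4.** Fix $d,N,B$ and $\eta\in(0,1)$. For all sufficiently large $n$, the following hold for every scalar bank $F$ of $N$ neurons, every $z$ with $\|z\|\le B$, and every $a\in\mathbb R$. Here $F$ stands for $F(u(h,z))$.

- (a) If $N<d$, then $\max_{\|h\|\le M_n}|F-a|\ge(1-\eta)|a|$.
- (b) If $N<d$, then $\mathbb E_{\mathcal H_n}(F-a)^2\ge(1-\eta)\,\nu_d(N)\,a^2$.
- (c) If $|F|\le2B$ for all $\|h\|\le M_n$, then $\Pr_{\mathcal H_n}[\operatorname{dist}(F,\mathcal V_F(\omega))\le\eta]\ge1-\eta$.

*Proof.* By rescaling $F$, we may take $a=1$. In each part, suppose there are counterexamples $(F_n,z_n)$ for infinitely many $n$.

(a) Apply Lemma A.3 with $\rho_n=\exp(n)$. Then $|f_0-1|\le1-\eta$ almost everywhere. So $\Gamma$ is positive definite, which contradicts $N<d$.

For (b) and (c) we first select a good scale. Suppose $m_n\ge0$ has mean at most $b$ on $[0,n^2]$, and let $b'>b$. We claim that for large $n$ there is an integer $s_n\in[n,n^2-n]$ with
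$$\frac1V\int_{s_n}^{s_n+V}m_n\le b'\qquad(V=1,\dots,n).\tag{8}$$
Otherwise, start at $n$ and lay violating intervals end to end until they cover $[n,n^2-n]$. They stay inside $[0,n^2]$, so $bn^2\ge b'(n^2-2n)$, which is false for large $n$. We apply Lemma A.3 with $\rho_n=\exp(s_n)$.

(b) Let $m_n(s)=\mathbb E_\omega(F_n-1)^2$ at host norm $\exp(s)$, and choose $b'<\nu_d(N)$. The bound (8) supplies the $L^2$ hypothesis. By Fatou's lemma,
$$\frac1V\int_{\exp(-V)}^1\mathbb E_\omega(f-1)^2\,\frac{dt}t\le b'\qquad\text{for every integer }V\ge1.$$
Let $V\to\infty$. Bounded convergence gives $\mathbb E(f_0-1)^2\le b'$. By convexity, the even part of $f_0$ obeys the same bound, which contradicts (7).

(c) Let $m_n(s)=\Pr_\omega[\operatorname{dist}(F_n,\mathcal V_{F_n}(\omega))\le\eta]$, and choose $b'<1$. The $L^2$ hypothesis follows from $|F_n|\le2B$. By (i) and (ii), at almost every point with $|f-f_0|<\eta$, the distance is eventually at most $\eta$. Fatou's lemma and (8) give
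$$\frac1V\int_{\exp(-V)}^1\Pr_\omega\big[|f-f_0|<\eta\big]\,\frac{dt}t\le b'.$$
The probability in the integrand tends to $1$ as $t\to0$. Letting $V\to\infty$ gives a contradiction. ∎

### A.4 Proof of Theorem 3.2

Write $e_\ell=x-y^\ell$. For the lower bounds, fix $B$ and $\eta$, and take $M=M_n$ with $n$ large enough that Proposition A.4 applies to every $N_\ell$. We apply it to the $y$-component of each bank, and let $\eta\to0$ at the end.

The constructions use the wires $r,x,y$, so $D=d+3$. In each, $B$ is fixed first and $\beta$ is then chosen as a function of $M$. A margin $\eta$ in the wires gives a margin of at least $\eta/(M+B)$ in $u$.

**Part 1 (Deterministic weights).**

*Lower bound.* Take $x=1$ and choose the $h_\ell$ successively by Proposition A.4(a), with $a=e_{\ell-1}$. Then $|e_L|\ge(1-\eta)^L$. Zero weights attain error $1$.

*Upper bound.* By the mean value theorem, (1) equals $u_1^2\sigma(\beta u_1)+\sum_{i\ge2}u_i^2\operatorname{SiLU}'(\xi_i)$ for some points $\xi_i$. By (4), it lies in $[-\frac12,\frac32]$ at every state, even without a margin.

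Suppose the residual satisfies $|e|\le c$. Add $\frac c2(F_\beta^+-F_\beta^-)$ to $y$, where $F_\beta^\pm$ is the sphere gate for $\pm e>c/4$. By symmetry assume $e\ge0$, so that $F^-_\beta\to0$ uniformly as $\beta\to\infty$. There are two cases.

- If $|e-c/4|\ge\eta$, the new residual tends uniformly to a value in $[-c/4,c/2]$.
- Otherwise, the bound on $F_\beta^+$ puts it within $\eta+o(1)$ of $[-c/2,c/2]$.

So $2D$ neurons halve the bound on the residual, up to an arbitrarily small loss. The wires stay bounded, and $\mathcal E_{\rm det}\le2^{-L}$.

**Part 2 (Random weights, fixed depth).**

*Lower bound.* Take $x=1$, and draw $h_1,\dots,h_L$ from $\mathcal H_n$, independently of each other and of the weights. Conditional on the weights and earlier host states, Proposition A.4(b) gives
$$\mathbb E[e_\ell^2\mid\text{past}]\ge(1-\eta)\,\nu_d(N_\ell)\,e_{\ell-1}^2.$$
Hence $\mathbb Ee_L^2\ge(1-\eta)^L\prod_\ell\nu_d(N_\ell)$. Some fixed trajectory has at least this mean-square error. For $N\le d/2$ we have $\nu_d(N)\ge1/(N+2)$.

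*Upper bound.* Let $q_\ell=\lfloor N_\ell/2\rfloor$, $\varsigma_0=1$ and $\varsigma_\ell=\varsigma_{\ell-1}/\sqrt{q_\ell}$. In layer $\ell$, use (3) with $q_\ell$ fresh samples and density
$$p(\theta)=\frac1{2\varsigma_{\ell-1}}\Big(1+\frac{|\theta|}{\varsigma_{\ell-1}}\Big)^{-2}.$$
Set $A_0=1$. Given a sure bound $|e_{\ell-1}|\le A_{\ell-1}$, give weight zero to samples with $|\Theta_i|>A_{\ell-1}$. By (4), $|G_{\tau,\zeta}|\le\frac32X\le\frac32D$. So we may take
$$A_\ell=A_{\ell-1}+3D\varsigma_{\ell-1}(1+A_{\ell-1}/\varsigma_{\ell-1})^2.$$
This yields a wire bound $B$ independent of $M$ and $\beta$.

Condition on the earlier banks and on $h_\ell$. This fixes $u$ and $e=e_{\ell-1}$. As $\beta\to\infty$, each summand of (3) tends almost surely to an independent copy of
$$Y=\frac{\operatorname{sgn}\Theta}{p(\Theta)}\ \mathbf 1[\Theta\text{ lies between }0\text{ and }e]\ X,\qquad \mathbb EY=e.$$
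The truncation does not affect $Y$. Put $Z_\ell=1+|e_\ell|/\varsigma_\ell$, so that $|Y|\le2\varsigma_{\ell-1}Z_{\ell-1}^2X$.

Khintchine's inequality gives $\|X\|_k\le2k$. For $k\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $L^k$ deviation of a mean of $q$ independent copies of $Y$ by $C_kq^{-1/2}\|Y\|_k$. So the sample mean $\bar Y$ satisfies, conditionally,
$$\|\bar Y-e\|_k\le C_k'\,\varsigma_\ell\,Z_{\ell-1}^2.$$

The difference between (3) and $\bar Y$ is bounded independently of $\beta$. It tends to $0$ uniformly in the state, except on the event that some $|\Theta_i-e|\le\eta$. That event has probability at most $q_\ell\eta/\varsigma_{\ell-1}$. Taking $\eta$ small and then $\beta$ large makes the conditional $L^{2^L}$ norm of the difference at most $\varsigma_\ell$.

Removing the conditioning, we obtain
$$\|Z_\ell\|_k\le C_k''\,\|Z_{\ell-1}\|_{2k}^2\qquad(2\le k\le2^L).$$
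Since $Z_0\le2$, iteration bounds $\|Z_L\|_2$ by a constant depending only on $L$. Finally, $q_\ell\ge N_\ell/3$, so $\mathbb Ee_L^2\le C_L\prod_\ell N_\ell^{-1}$.

*One bit.* The lower bound used only $x=1$, so it applies here too. When $x=1$, the state $(h,1,1,0)$ lies in a fixed subspace of dimension $d+1$. Let $v_1,\dots,v_N$ be a uniformly random orthonormal family in that subspace, and use
$$\frac{d+3}{N+2}\cdot\frac2\eta\sum_{i=1}^N\operatorname{SiLU}\big(\eta\,v_i\cdot u+\beta(u_x-u_r)\big)(v_i\cdot u).$$
For $x=1$ the term in $\beta$ vanishes. The output then tends uniformly to $\frac{d+3}{N+2}\sum_i(v_i\cdot u)^2$ as $\eta\to0$. By rotational symmetry and the equality case of (7) in dimension $d+1$, this limit has mean-square error $\nu_{d+1}(N)$. For $x=0$ and fixed $\eta$, the output tends uniformly to $0$ as $\beta\to\infty$.

**Part 3 (Random weights, any depth).**

*Upper bound.* In layer $\ell$, use (3) with $p$ uniform on $[-c,c]$, where $c=2^{1-\ell}$. Each write is at most $3cD$, so $|y|\le6D$ always.

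Condition on the past and suppose $|e_{\ell-1}|\le c$. Then $\mathbb EY=e_{\ell-1}$ and $\|Y\|_k\le4ck$ for all $k\ge1$. Bernstein's inequality for subexponential variables gives
$$\Pr\big[|\bar Y-e_{\ell-1}|>c/4\big]\le2\exp(-c_0q)$$
for an absolute constant $c_0>0$. As in Part 2, a large $\beta$ makes (3) differ from $\bar Y$ by at most $c/4$, except with probability $\exp(-c_0q)$. So $|e_\ell|\le c/2$ except with probability $3\exp(-c_0q)$. Take $q=\lceil c_0^{-1}\ln(3L/\delta)\rceil$ and sum the failure probabilities over the layers.

*Lower bound.* Draw $x$ uniformly from $[-1,1]$ and each $h_\ell$ from $\mathcal H_n$, independently of each other and of the weights. The wire bound makes every write at most $2B$, so Proposition A.4(c) applies to each layer conditional on the past. With probability at least $1-L\eta$, the output $y^L$ therefore lies within $L\eta$ of the sumset
$$\mathcal V_{F_1}(\omega_1)+\dots+\mathcal V_{F_L}(\omega_L).$$
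This set is independent of $x$ and has at most $3^{\sum_\ell N_\ell}$ elements. Hence
$$1-\delta\ \le\ L\eta+3^{\sum_\ell N_\ell}(\epsilon+L\eta).$$
Letting $\eta\to0$ proves the bound. For blind grafts the sumset is $\{0\}$. The same argument then gives $1-\delta\le\epsilon$, which is impossible. ∎
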